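\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Md}{\mathcal{M}^{\boldsymbol{\delta}}}
\newcommand{\wh}{\widehat}

\title{Convergence of the Decomposed Shrinkage Algorithm for\\
Affine Heaviside Composite Problems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Zheng, Liu, Wang and Pang for optimization problems built from mixed-signed Heaviside composite functions. The theorem says that an accumulation point of their iterative decomposed shrinkage algorithm is a local maximizer if it satisfies a local sign-invariance condition. We use that condition only to make one extended-valued function upper semicontinuous at one point. Feasibility and regularized local optimality then follow from one monotone sequence of numbers, and a convex hull argument removes the regularization. The same proof treats the progressive integer programming version of the algorithm. The printed theorems need some corrections, chiefly a condition on the continuous part of the objective that every concave or piecewise affine function satisfies. Counterexamples show that the corrections cannot be omitted.
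\end{abstract}

\section{Introduction}

We study maximization problems whose objective and constraints contain Heaviside functions of piecewise affine (PA) functions, with coefficients of both signs. Because of the negative coefficients, a limit of feasible points can be infeasible, and the objective can drop in the limit. Optimization with Heaviside composite functions was developed by Cui, Liu and Pang \cite{CLP}, and problems without semicontinuity were analyzed by Han, Cui and Pang \cite{HCP}. For nonnegative coefficients, Fang, Liu and Pang \cite{FLP} introduced progressive integer programming (PIP), which solves a sequence of small integer programs (IPs). The method has since been applied to policy learning \cite{policy} and clustering \cite{cluster}.

For mixed signs, Zheng, Liu, Wang and Pang \cite{ZLWP} proposed the iterative decomposed shrinkage algorithm (IDSA). Their main theorem \cite[Theorem~6]{ZLWP} asserts that accumulation points satisfying a local sign-invariance condition are local maximizers. Their Theorem~7 is a counterpart for subproblems solved by PIP. The proof of Theorem~6 shows that the steps tend to zero, passes to the limit in each constraint, and identifies the original problem with its approximations on a neighborhood. It then removes a proximal term by showing that the feasible set and the hypograph of the objective are locally star-shaped, using a description of tangent cones from \cite{HCP}. The proof of Theorem~7 also follows the index sets of PIP to the limit. We know of no other proof of these results. The proof below needs none of these steps for Theorem~6, and only the first for Theorem~7.

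\subsection{Problem formulation and a sketch of the proof}

Write $H\triangleq\mathbf 1_{[0,\infty)}$. The affine Heaviside composite optimization problem (A-HSCOP) is
\begin{equation}\label{eq:P}
\begin{array}{ll}
\underset{x\in P}{\textbf{maximize}} &
\theta(x)\triangleq c(x)+\displaystyle\sum_{j=1}^{J_0}\psi_{0j}\,H(\phi_{0j}(x))\\[12pt]
\textbf{subject to} &
A_{i\bullet}\,x+\displaystyle\sum_{j=1}^{J_i}\psi_{ij}\,H(\phi_{ij}(x))\ \ge\ \eta_i,
\qquad i=1,\dots,I,
\end{array}
\end{equation}
where $P\subset\mathbb R^n$ is compact and convex, $c$ is continuous, the $\psi_{ij}$ are nonzero scalars, and
\begin{equation}\label{eq:PA}
\phi_{ij}(x)=\max_{1\le k\le K_{ij}}\big[(a_{ij}^k)^\top x+\alpha_{ij}^k\big]
+\min_{1\le \ell\le L_{ij}}\big[(b_{ij}^\ell)^\top x+\beta_{ij}^\ell\big].
\end{equation}
Let $X$ be the feasible set, and let $F$ be the \emph{extended objective}, equal to $\theta$ on $X$ and to $-\infty$ elsewhere. A point $\bar x\in P$ satisfies \emph{local sign invariance} (LSI) if every $\phi_{ij}$ with $\psi_{ij}<0$ and $\phi_{ij}(\bar x)=0$ is nonnegative near $\bar x$. The proof has two steps.

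\medskip
\noindent$\bullet$ \textbf{Ascent:} The optimal values of the subproblems form a nondecreasing sequence. LSI makes $F$ upper semicontinuous (u.s.c.) at the accumulation point $x^\infty$, so all these values are at most $F(x^\infty)$. This gives feasibility. Testing the subproblems at one fixed point at a time then gives local optimality up to a proximal term. The pattern is that of successive upper-bound minimization \cite[Theorem~1]{RHL}. The ascent inequality itself is in \cite{ZLWP}, and the use of nearly active pieces comes from \cite{PRA}.

\medskip
\noindent$\bullet$ \textbf{Convex hull:} If better points accumulate at $x^\infty$, then infinitely many of them share their affine pieces and Heaviside values. On their convex hull $F$ is $c$ plus a constant, and a quadratic term cannot hide a first-order increase of $c$. The closest results are the local convexity-like property of \cite{HCP} and the local optimality of proximal fixed points for a minimum of finitely many convex functions \cite[Proposition~5.2]{DT}.

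\medskip
The statements in \cite{ZLWP} need correction. That paper introduces $c$ as a well-behaved function, for instance a linear one, but its two theorems assume only continuity. In that generality they are false (Example~\ref{ex:c}). Under exactly the hypotheses of its Theorem~6 we prove feasibility and local optimality for the regularized problem. We prove the full conclusion when $c$ is pseudoconcave at $x^\infty$. This includes the linear, concave and PA functions, which are all the classes named in \cite{ZLWP}. Its Theorem~7 needs two further corrections (Examples~\ref{ex:feas} and~\ref{ex:active}). On the other hand, that theorem assumes that no $\phi_{ij}$ with $\psi_{ij}<0$ vanishes at $x^\infty$, and we show that LSI is enough.

Section~\ref{sec:model} defines the subproblems and records their elementary properties. Section~\ref{sec:prox} contains the convex hull step, and Section~\ref{sec:conv} the ascent step for both versions of the algorithm. Section~\ref{sec:ex} gives the counterexamples. No result from the cited papers is used in the proofs.

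\section{The Extended Objective: Approximation and Decomposition}\label{sec:model}

We recall the constructions of \cite{ZLWP}. A \emph{tuple} $m=(k_{ij},\ell_{ij})_{i,j}$ selects one piece from each maximum and each minimum in \eqref{eq:PA}. Let $\M(x)$ be the set of tuples whose pieces all attain their maxima and minima at $x$. Fix tolerances $\delta_{ij}>0$, and let $\Md(x)$ be the set of tuples whose pieces come within $\delta_{ij}$ of doing so. Finitely many strict inequalities between continuous functions persist on a neighborhood, so for every $\bar x$,
\begin{equation}\label{eq:active}
\M(x)\subseteq\M(\bar x)\subseteq\Md(x)\qquad\text{for all $x$ near $\bar x$.}
\end{equation}

Define $\phi_{ij}^m$ from \eqref{eq:PA} by replacing the maximum with its selected piece if $\psi_{ij}>0$, and the minimum with its selected piece if $\psi_{ij}<0$. Thus $\phi_{ij}^m\le\phi_{ij}$ in the first case and $\phi_{ij}^m\ge\phi_{ij}$ in the second, with equality at $x$ when $m\in\M(x)$. Let $(\mathbf P_m)$ be the A-HSCOP with inner functions $\phi_{ij}^m$, and let $F_m$ be its extended objective. For $\varepsilon>0$, let $F_m^\varepsilon$ be the extended objective obtained from $(\mathbf P_m)$ by changing $H$ to $\mathbf 1_{(-\varepsilon,\infty)}$ in every term with a negative coefficient.

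\begin{lemma}\label{lem:basic}
For every point $x$ and tuple $m$, the following hold.

\noindent\textbf{(i)} If $m'\in\M(x)$ and $\varepsilon\ge\varepsilon'>0$, then
$F_m^{\varepsilon}(x)\le F_{m'}^{\varepsilon'}(x)\le F_{m'}(x)=F(x)$.

\noindent\textbf{(ii)} $F_m^\varepsilon(x)=F_m(x)$ for all sufficiently small $\varepsilon>0$, depending on $x$.

\noindent\textbf{(iii)} Each $F_m^\varepsilon$ is u.s.c., and $F$ is u.s.c.\ at every point satisfying LSI.
\end{lemma}

\begin{proof}
For $t=(t_{ij})$, put $\Phi(x,t)\triangleq c(x)+\sum_j t_{0j}$ if $x\in P$ and $A_{i\bullet}x+\sum_j t_{ij}\ge\eta_i$ for all $i\ge1$, and $\Phi(x,t)\triangleq-\infty$ otherwise. This function is u.s.c.\ in $x$ and nondecreasing in $t$. Each extended objective above has the form $\Phi(x,T(x))$, where $T(x)$ lists its Heaviside terms, coefficients included. Statements (i) and (ii) hold term by term, and hence for $\Phi$.

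For (iii), fix $\bar x$. Each term takes at most two values. If it takes the smaller one at $\bar x$, then it keeps that value near $\bar x$. Indeed, the smaller value is described by a strict inequality, except for the terms of $F$ with $\psi_{ij}<0$. For those it is described by $\phi_{ij}\ge0$, which persists by continuity or by LSI. Hence $T(x)\le T(\bar x)$ near $\bar x$, and
\[
\limsup_{x\to\bar x}\Phi(x,T(x))\le\limsup_{x\to\bar x}\Phi(x,T(\bar x))\le\Phi(\bar x,T(\bar x)).\qedhere
\]
\end{proof}

\section{The Proximal Term: Removal by a Convex Hull}\label{sec:prox}

We use a local, nonsmooth form of a notion of Mangasarian \cite{Man}. Call $c$ \emph{pseudoconcave at} $\bar x$ if, for all $x\in P$ near $\bar x$,
\begin{equation}\label{eq:pc}
c(x)>c(\bar x)\quad\Longrightarrow\quad
\limsup_{\tau\downarrow0}\frac{c(\bar x+\tau(x-\bar x))-c(\bar x)}{\tau}>0.
\end{equation}
Concave functions, PA functions and their sums have this property at every point. They are concave on the segment $[\bar x,x]$ for all $x$ near $\bar x$, so the quotient is at least $c(x)-c(\bar x)$. The next result is a corrected form of \cite[Proposition~5(C)]{ZLWP}.

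\begin{proposition}\label{pr:prox}
Let $\rho\ge0$, and let $c$ be pseudoconcave at $\bar x\in X$. If $\bar x$ is a local maximizer of $\theta-\frac\rho2\|\cdot-\bar x\|^2$ on $X$, then it is a local maximizer of \eqref{eq:P}.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be a ball around $\bar x$ on which $F\le F(\bar x)+\frac\rho2\|\cdot-\bar x\|^2$. Suppose that there are points $y^s\in\mathcal N$ with $y^s\to\bar x$ and $F(y^s)>F(\bar x)$. After passing to a subsequence, one tuple $m$ lies in every $\M(y^s)$, and each $H(\phi_{ij}(y^s))$ is independent of $s$.

Let $C$ be the convex hull of the $y^s$. It lies in the polyhedron $\{y\mid m\in\M(y)\}$, where every $\phi_{ij}$ is affine, so all Heaviside terms are constant on $C$. The constraints are therefore affine on $C$. It follows that $C\subseteq X\cap\mathcal N$ and that $F=c+h$ on $C$ for a constant $h$. By continuity of $c$,
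\[
c(y)+h\ \le\ F(\bar x)+\tfrac\rho2\|y-\bar x\|^2
\]
on the closure of $C$, which contains each segment $[\bar x,y^s]$. Taking $y=\bar x$ gives $c(\bar x)+h\le F(\bar x)$, and letting $s\to\infty$ in $c(y^s)+h>F(\bar x)$ gives equality. Thus $c(y^s)>c(\bar x)$, while
\[
c(\bar x+\tau(y^s-\bar x))-c(\bar x)\le\tfrac\rho2\,\tau^2\|y^s-\bar x\|^2,\qquad 0\le\tau\le1.
\]
For large $s$ this contradicts \eqref{eq:pc}.
\end{proof}

\section{Convergence of the Shrinkage Methods}\label{sec:conv}

Fix $\rho\ge0$ and positive scalars $\varepsilon_\nu\downarrow0$. As in \cite{ZLWP}, assume that $x^0$ is feasible for the $\varepsilon_0$-approximation, that is, $F_m^{\varepsilon_0}(x^0)>-\infty$ for $m\in\M(x^0)$. Iteration $\nu$ has one subproblem for each $m\in\Md(x^\nu)$, with extended objective
\[
G_{\nu,m}(x)\triangleq F_m^{\varepsilon_\nu}(x)-\tfrac\rho2\|x-x^\nu\|^2 .
\]
Each version of IDSA selects a tuple $m_\nu\in\Md(x^\nu)$ and a point $x^{\nu+1}$. We write $w_\nu\triangleq G_{\nu,m_\nu}(x^{\nu+1})$ for the value obtained.

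\subsection{The full IP version}

In this version \cite[Algorithm~1]{ZLWP}, the pair $(x^{\nu+1},m_\nu)$ maximizes $G_{\nu,m}(x)$ over $P\times\Md(x^\nu)$.

\begin{theorem}\label{th:IP}
The full IP version generates a well-defined, bounded sequence in $X$. Let $x^\infty$ be an accumulation point that satisfies LSI.

\noindent\textbf{(A)} The point $x^\infty$ lies in $X$ and is a local maximizer of $\theta-\frac\rho2\|\cdot-x^\infty\|^2$ on $X$.

\noindent\textbf{(B)} If $c$ is pseudoconcave at $x^\infty$, or if $\rho=0$, then $x^\infty$ is a local maximizer of \eqref{eq:P}.
\end{theorem}

\begin{proof}
The maximum $w_\nu$ is attained, because $P$ is compact and the finitely many $G_{\nu,m}$ are u.s.c. Since $\M(x^\nu)\subseteq\Md(x^\nu)$,
\begin{equation}\label{eq:stay}
w_\nu\ \ge\ G_{\nu,m}(x^\nu)=F_m^{\varepsilon_\nu}(x^\nu)\qquad\text{for }m\in\M(x^\nu).
\end{equation}
In particular $w_0>-\infty$. Lemma~\ref{lem:basic}(i), together with \eqref{eq:stay} at index $\nu+1$, gives
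\begin{equation}\label{eq:ascent}
w_\nu+\tfrac\rho2\|x^{\nu+1}-x^\nu\|^2=F_{m_\nu}^{\varepsilon_\nu}(x^{\nu+1})
\ \le\ \min\{\,w_{\nu+1},\,F(x^{\nu+1})\,\}.
\end{equation}
So $\{w_\nu\}$ is nondecreasing and every iterate is feasible. Let $x^\nu\to x^\infty$ along an index set $\kappa$. Since $F$ is u.s.c.\ at $x^\infty$,
\begin{equation}\label{eq:cap}
-\infty<\sup_\nu w_\nu=\lim_{\nu\in\kappa}w_{\nu-1}\le\limsup_{\nu\in\kappa}F(x^\nu)\le F(x^\infty).
\end{equation}
Hence $x^\infty\in X$. Now fix $x$ near $x^\infty$ and $m\in\M(x)$. By \eqref{eq:active}, we have $m\in\M(x^\infty)\subseteq\Md(x^\nu)$ for all large $\nu\in\kappa$, and therefore
\begin{equation}\label{eq:test}
G_{\nu,m}(x)\ \le\ w_\nu\ \le\ F(x^\infty).
\end{equation}
By Lemma~\ref{lem:basic}(ii), the left side tends to $F_m(x)-\frac\rho2\|x-x^\infty\|^2$ along $\kappa$. Since $F_m(x)=F(x)$, this proves (A). Statement (B) follows from (A) and Proposition~\ref{pr:prox}.
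\end{proof}

LSI entered only through the upper semicontinuity of $F$ at $x^\infty$, and every local maximizer has that property. So for pseudoconcave $c$, an accumulation point is a local maximizer \emph{if and only if} $F$ is u.s.c.\ there. Convexity of $P$ entered only in Proposition~\ref{pr:prox}.

\subsection{The PIP version}

Fix $\nu$ and $m$. Put $g_{ij}\triangleq\phi_{ij}^m$ if $\psi_{ij}>0$, and $g_{ij}\triangleq-\phi_{ij}^m-\varepsilon_\nu$ if $\psi_{ij}<0$. Term $(i,j)$ of the subproblem takes its larger value exactly where $g_{ij}\ge0$.

A \emph{partial problem} at a point $\wh x$ chooses some terms with $g_{ij}(\wh x)\ne0$ and freezes them at their values at $\wh x$. It adds the constraint $g_{ij}\ge0$ for each frozen term with $g_{ij}(\wh x)>0$. Its extended objective $\wh G$ therefore satisfies $\wh G\le G_{\nu,m}$, with equality at $\wh x$. We say that it has \emph{width at least $d$} if $|g_{ij}(\wh x)|\ge d$ for every frozen term. Let $L>0$ be a common Lipschitz constant of all the $\phi_{ij}^m$. If the width is at least $d$, then no frozen $g_{ij}$ changes sign within distance $d/L$ of $\wh x$, so
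\begin{equation}\label{eq:exact}
\wh G(x)=G_{\nu,m}(x)\qquad\text{whenever }\|x-\wh x\|<d/L.
\end{equation}
This local exactness is the idea behind PIP in \cite{FLP}.

A \emph{run} of PIP starts at $x^\nu$ and moves repeatedly to a maximizer of a partial problem at the current point. It returns a point that maximizes its own partial problem, and it is abandoned if its first partial problem is infeasible. The value of $G_{\nu,m}$ never decreases along a run. The PIP version of IDSA \cite[Algorithm~2]{ZLWP} makes a run for each $m\in\Md(x^\nu)$ and takes $(x^{\nu+1},m_\nu)$ from a run with the largest final value.

The width hypothesis in part (A) below follows from the assumption $\delta'_\nu\ge\bar\delta>0$ of \cite[Theorem~7]{ZLWP}, where $\delta'_\nu$ is the smallest freezing threshold at the end of the selected run. Part (B) shows that a bound at the start of the runs gives more.

\begin{theorem}\label{th:PIP}
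Let $\rho>0$ and $d>0$. Let $\{x^\nu\}$ be generated by the PIP version, and suppose that $x^\nu\to x^\infty$ along $\kappa$, where $x^\infty$ satisfies LSI. Then $x^\infty\in X$, and the following hold.

\noindent\textbf{(A)} Suppose that the last partial problem of every selected run has width at least $d$. Let $m$ be a tuple equal to $m_\nu$ for infinitely many $\nu\in\kappa$. Then $m\in\Md(x^\infty)$, and
\begin{equation}\label{eq:limit}
F_m(x)-\tfrac\rho2\|x-x^\infty\|^2\le\theta(x^\infty)\qquad\text{whenever }\|x-x^\infty\|<d/L.
\end{equation}
Suppose also that $c$ is pseudoconcave at $x^\infty$ and that $m\in\M(x^\infty)$; the latter is automatic if $\Md(x^\infty)=\M(x^\infty)$. Then $x^\infty$ is a local maximizer of $(\mathbf P_m)$. If moreover $\M(x^\infty)$ is a singleton, then $x^\infty$ is a local maximizer of \eqref{eq:P}.

\noindent\textbf{(B)} Suppose instead that the first partial problem of every run has width at least $d$. Then statements (A) and (B) of Theorem~\ref{th:IP} hold at $x^\infty$.
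\end{theorem}

\begin{proof}
Inequality \eqref{eq:stay} holds because the runs start at $x^\nu$ and never decrease the value. Nothing else about the algorithm was used to derive \eqref{eq:ascent} and \eqref{eq:cap}. So both hold here, and $x^\infty\in X$. Fix $x$ with $\|x-x^\infty\|<d/L$.

(A) The inequalities that define $m\in\Md(x^\nu)$ pass to the limit. By \eqref{eq:ascent} and \eqref{eq:cap}, $x^{\nu+1}-x^\nu\to0$. So for large $\nu\in\kappa$ with $m_\nu=m$, equation \eqref{eq:exact} applies to the last partial problem, which is formed at $x^{\nu+1}$. It gives
\[
G_{\nu,m}(x)=\wh G(x)\le\wh G(x^{\nu+1})=w_\nu .
\]
Thus \eqref{eq:test} holds, and its limit is \eqref{eq:limit}. If $m\in\M(x^\infty)$, then $\theta(x^\infty)=F_m(x^\infty)$, and we apply Proposition~\ref{pr:prox} to $(\mathbf P_m)$. If $\M(x^\infty)=\{m\}$, then $F=F_m$ near $x^\infty$ by \eqref{eq:active}.

(B) Let $m\in\M(x^\infty)$. For large $\nu\in\kappa$ we have $m\in\Md(x^\nu)$, and \eqref{eq:exact} applies to the first partial problem of the run for $m$. Hence $G_{\nu,m}(x)=\wh G(x)\le\max\wh G\le w_\nu$. Thus \eqref{eq:test} holds again, and the proof ends as for Theorem~\ref{th:IP}.
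\end{proof}

\section{Case Studies: Why the Corrections Are Needed}\label{sec:ex}

The first example shows that continuity of $c$ is not enough in \cite[Theorems~6 and~7]{ZLWP}.

\begin{example}\label{ex:c}
Maximize $c(x)=x^2$ on $P=[-1,1]$, with no Heaviside terms, $\rho=4$ and $x^0=0$. Every subproblem maximizes $x^2-2x^2$, so $x^\nu=0$ for all $\nu$. LSI holds vacuously, yet $0$ is a strict minimizer of $c$.
\end{example}

The other two examples concern \cite[Theorem~7]{ZLWP}. They use the quantile rule of \cite[Algorithm~3]{ZLWP} with the fraction fixed at $1/2$. The terms are grouped by row, by the sign of $\psi_{ij}$ and by the sign of $g_{ij}(\wh x)$, with zeros assigned to either side. In each nonempty group the threshold is the median of $|g_{ij}(\wh x)|$, and the terms beyond it are frozen.

Theorem~7 of \cite{ZLWP} claims feasibility of $x^\infty$ without any sign condition. This can fail.

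\begin{example}\label{ex:feas}
Maximize $c(x)=x$ on $P=[-1,1]$ subject to
\[
-H(x)-H(2)-H(2)-H(-2)-H(-2)\ge-2,
\]
which says $x<0$. Take $\rho=1$, $x^0=-1$ and $\varepsilon_\nu=2^{-\nu-1}$. The four constant terms keep every threshold above $1$. Every partial problem at iteration $\nu$ has feasible set $[-1,-\varepsilon_\nu]$, on which its objective is increasing. So $x^{\nu+1}=-\varepsilon_\nu$, and the limit $0$ is infeasible.
\end{example}

The proof of that theorem also takes the recurring tuple to lie in $\M(x^\infty)$, although the algorithm selects it from $\Md(x^\nu)$. Without this property the conclusion can fail, even for concave $c$.

\begin{example}\label{ex:active}
Maximize $c(x)=x_2-x_1^2$ on $P=[-1,1]^2$ subject to
\[
3H(-x_2)+\sum_{j=1}^3H(\max\{jx_1,-4\})+H(1)+H(1)\ \ge\ 5,
\]
which says that $x_2\le0$ or $x_1\ge0$. Take $\rho=2$, all $\delta_{ij}=4$, and $x^0=(-1,0)$.

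Consider a point $\wh x\in P$ with $\wh x_1<0$ and $\wh x_2=0$. All eight tuples lie in $\Md(\wh x)$. Each tuple either selects the constant $-4$ in one of the three maxima, or has the term $j=3$ frozen at $0$ by the median rule. So every partial problem at $\wh x$ has feasible set $\{x\in P\mid x_2\le0\}$. By induction, all runs at iteration $\nu$ return $(x_1^\nu/2,0)$, with the same value.

Let $m_\nu$ select $-4$ in all three maxima. Its thresholds are $1$ and $4$, and $x^\nu=(-2^{-\nu},0)\to0$. There are no negative coefficients and $\M(0)$ is a singleton, so every hypothesis of \cite[Theorem~7]{ZLWP} holds. But $(0,t)$ is feasible with value $t$ for $0<t\le1$, so the origin is not a local maximizer.
\end{example}

\section{Summary}

The convergence of IDSA rests on two facts. The subproblem values increase and are bounded by $F(x^\infty)$, and the proximal term can be removed on the convex hull of a sequence of better points. These facts prove the main theorem of \cite{ZLWP} for every pseudoconcave $c$, and its regularized form for every continuous $c$. The PIP version needs only one more observation, that a partial problem agrees with the full subproblem on a ball.

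\end{document}
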